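# The Horizon Acts as a Norm Bound: Minimax Reinforcement Learning for Kernel Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear mixture Markov decision process (MDP) with total reward at most one, the regret over $K$ episodes can be made $\tilde O(d\sqrt K)$, with the horizon $H$ entering only through logarithms. We ask what becomes of these logarithms when the features are infinite-dimensional, and find that the horizon multiplies the norm bound $B$ of the unknown parameter. We determine the minimax regret up to logarithmic factors for every stationary kernel with a radially nonincreasing spectral density, and in the worst case under every prescribed eigenvalue decay. In both settings it equals the minimax regret of a contextual bandit with norm bound $BH$. For the Matérn-$\nu$ kernel in dimension $D$, it is $\tilde\Theta(\min\{K,(BH)^{D/(2\nu+D)}K^{(\nu+D)/(2\nu+D)}\})$. If uncertain transitions have probability at least $p$, then $H$ is replaced by $\min\{H,\sqrt{H/p}\}$, and this is again tight. For an arbitrary feature set, horizon-free learning is possible if and only if its Kolmogorov widths decay at a stretched exponential rate. The upper bounds come from one oracle-efficient algorithm that estimates no conditional variances.

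## 1 Introduction

Does a long planning horizon make reinforcement learning (RL) statistically harder than a contextual bandit? Jiang and Agarwal (2018) proposed to study this with the total reward of an episode normalized to one, so that $H$ does not affect the scale of the rewards. A regret bound is then called *horizon-free* if it is polylogarithmic in $H$. Such bounds are known for tabular MDPs and for linear mixture MDPs, whose transition probabilities are linear in an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le B$. For the latter, Zhou and Gu (2022) gave an efficient algorithm with regret $\tilde O(d\sqrt K+d^2)$, which matches linear bandits.

Our starting point is a detail of their bound. With their tuning, the log-determinant term equals
$$d\log\big(1+K^2(BH)^2/d^3\big).$$
The horizon and the norm bound enter this term only through their product. Inside a logarithm this is harmless, and it could be an accident of the analysis. In kernel bandits, however, the regret can grow polynomially with the norm bound. This suggests a question:

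> *What does the horizon cost when the mixture has infinitely many components, and for which kernels is it still free?*

We show that the product $BH$ is not an accident. Let $d_m$ be the $m$-th Kolmogorov width of the feature set. Let $\bar H=\min\{H,\sqrt{H/p}\}$, where $p$ limits how rare an uncertain transition can be. The value $p=0$ imposes no limit and gives $\bar H=H$. We prove the following.

- **An algorithm for every feature set.** UW-VTR has regret $\tilde O(m\sqrt K+KB\bar Hd_m)$ for all $m$ at once, without knowing $p$ or the widths.
- **A characterization of horizon-free learning.** For every feature set, the minimax regret is $\Omega(\min\{K,\sqrt{mK},KB\bar Hd_m\})$. Consequently, horizon-free regret is attainable exactly when $d_m\le C\exp(-m^c)$ for some $C,c>0$. Gaussian kernels satisfy this condition and Matérn kernels do not.
- **Minimax rates.** For stationary kernels and for quadratically convex feature sets, our bounds match up to logarithms in $K$, $H$, $B$ and $p$ jointly, with no burn-in condition. In both families, RL with norm bound $B$ is as hard as a bandit with norm bound $B\bar H$.

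Table 1 places these results next to earlier ones.

**Table 1.** Regret up to logarithmic factors and truncation at $K$. The third row treats $B$ as a constant.

| Result | Model | Regret | Bound |
|---|---|---|---|
| Zhou and Gu (2022) | MDP, dimension $d$ | $d\sqrt K$ | both |
| Scarlett et al. (2017) | bandit, Matérn | $B^{\frac{D}{2\nu+D}}K^{\frac{\nu+D}{2\nu+D}}$ | lower |
| Whitehouse et al. (2023) | bandit, eigenvalues $j^{-2\alpha-1}$ | $K^{\frac{\alpha+2}{2\alpha+2}}$ | upper |
| **Theorem 5.3** | MDP, Matérn | $(B\bar H)^{\frac{D}{2\nu+D}}K^{\frac{\nu+D}{2\nu+D}}$ | both |
| **Theorem 5.4** | MDP, eigenvalues $j^{-2\alpha-1}$ | $(B\bar H)^{\frac1{\alpha+1}}K^{\frac{\alpha+2}{2\alpha+2}}$ | both |

**Notation.** Write $[n]=\{1,\dots,n\}$, and let $[x]_{[0,1]}$ be the point of $[0,1]$ nearest to $x$. Vectors lie in a separable real Hilbert space. We write $xx^\top$ for a rank-one operator, $\|A\|$ for the operator norm, and $\|x\|_A^2=\langle x,Ax\rangle$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KHB)$.

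## 2 Related Work

**Horizon-free RL.** For tabular MDPs, see Wang et al. (2020), Zhang, Ji and Du (2021, 2022), and R. Zhou et al. (2026). For linear mixture MDPs, Zhang, Yang, Ji and Du (2021) and Kim et al. (2022) obtained horizon-free bounds, and Zhou and Gu (2022) did so efficiently by estimating a hierarchy of moments. Zhao et al. (2023) replaced that hierarchy by layers of regressions with empirical confidence radii.

Huang et al. (2024) and Wang et al. (2024) treat general model classes. Their bounds involve eluder dimensions and covering or bracketing numbers at a resolution that shrinks with $KH$. For infinite-dimensional classes, these quantities themselves depend on $H$. To our knowledge, neither the necessity nor the correct order of this dependence was known.

**Kernel bandits and kernel RL.** Scarlett et al. (2017) proved lower bounds for Matérn bandits. We use three ideas from the literature on upper bounds: partitioning the domain (Janz et al., 2020), splitting a log-determinant into a head and a tail (Vakili et al., 2021), and enlarging the regularizer (Whitehouse et al., 2023).

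Kernelized transition models appear in Yang and Wang (2020) and Li et al. (2022). Vakili and Olkhovskaya (2023) and Hu and Simchi-Levi (2026) study a different model, in which the kernel describes Bellman backups. These works bound each reward by one, rather than the total reward, and do not address horizon-free learning.

**Uncertainty weights.** Zhou and Gu (2022) divide each sample by the largest of a variance estimate, a constant, and a multiple of its uncertainty. We keep only the last term. He et al. (2022) used this term against corruption, and Zhao et al. (2023) used a related normalization within each layer. The resulting weights are an online form of $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023).

## 3 Preliminaries

### 3.1 Episodic reinforcement learning

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H\ge3$, a known reward $r\ge0$ and an unknown time-homogeneous transition kernel $\mathbb P$. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions. The mean and variance of $V(s')$ under $s'\sim\mathbb P(\cdot|s,a)$ are $[\mathbb PV](s,a)$ and $[\mathbb VV](s,a)$.

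In episode $k$, the environment picks $s_1^k$, possibly at random and adaptively, and the learner follows a policy $\pi^k$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Assumption 3.1 (Bounded total reward).** From every state and under every policy, the rewards of $H$ consecutive steps sum to at most $1$ almost surely.

### 3.2 Kernel mixture MDPs

A *feature set* is a subset $\mathcal X$ of the Hilbert space with $\sup_{x\in\mathcal X}\|x\|=1$ and $t\mathcal X\subseteq\mathcal X$ for $|t|\le1$. Its Kolmogorov widths are
$$d_m(\mathcal X)=\inf_{\dim U\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(x,U),$$
where $U$ ranges over linear subspaces. We use the same formula for subsets of $\mathcal X$. Fix $B\ge1$ and $p\in[0,1/4]$.

**Assumption 3.2 (Kernel mixture MDP).** There are known maps $\mathbb P_0$ and $\phi$, and an unknown $\theta^*$ with $\|\theta^*\|\le B$, such that
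$$\mathbb P(s'|s,a)=\mathbb P_0(s'|s,a)+\langle\phi(s'|s,a),\theta^*\rangle .$$
For every $(s,a)$ and $V:\mathcal S\to[0,1]$, the series $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ converges, and
$$\phi_V(s,a)=\omega x\quad\text{for some }x\in\mathcal X,\ \omega\in[0,1]\text{ with }p\,\omega^2\le2[\mathbb VV](s,a).\tag{1}$$

**Remark 3.3.** For $p=0$, condition (1) says only that $\phi_V(s,a)\in\mathcal X$. The model of Zhou and Gu (2022) is the case where $p=0$, $\mathbb P_0=0$ and $\mathcal X$ is the unit ball of $\mathbb R^d$.

**Remark 3.4.** A basic example blends two known simulators:
$$\mathbb P=(1-w)\mathbb P_1+w\mathbb P_2,\qquad w(s,a)=w_0(s,a)+f(z(s,a)).$$
Here $w_0$ and $z(s,a)\in[0,1]^D$ are known. The unknown $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $\kappa$ with $\kappa(z,z)=1$. With $\kappa_z=\kappa(z,\cdot)$, we have $\phi_V=(\mathbb P_2V-\mathbb P_1V)\kappa_z$, so the feature set is
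$$\mathcal X_\kappa=\{t\kappa_z:\ |t|\le1,\ z\in[0,1]^D\}.$$
Since $\mathbb VV\ge w(1-w)(\mathbb P_2V-\mathbb P_1V)^2$, condition (1) holds whenever $p\le w\le1-p$.

**Minimax regret.** Define
$$\mathcal R_{\mathcal X}(K,H,B,p)=\sup_{\mathcal S,\mathcal A,r,\mathbb P_0,\phi}\ \inf_{\text{learner}}\ \sup_{\theta^*,\ \text{initial states}}\mathbb E[\mathrm{Regret}(K)],$$
subject to Assumptions 3.1 and 3.2. We abbreviate it to $\mathcal R$. The *effective horizon* $\bar H=\min\{H,\sqrt{H/p}\}$ lies in $[\sqrt H,H]$.

A *kernel contextual bandit* is the following special case, with $H=3$ and $p=0$. The initial state and first action determine a known $q\in[0,1]$ and $x\in\mathcal X$. One coin with bias $q+\langle x,\theta^*\rangle$ is tossed, and the reward is a known function of its outcome. We write $\mathcal R^{\rm ban}_{\mathcal X}(K,B)$ for the minimax regret over this subclass.

## 4 Uncertainty-Weighted Regression for Kernel Mixture MDPs

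Algorithm 1 combines optimistic planning with value-targeted regression (Ayoub et al., 2020). It takes a labeling $\chi:\mathcal X\to[N]$ with $\chi(tx)=\chi(x)$ for $0<|t|\le1$, and keeps one regression for each cell $\mathcal X_c=\chi^{-1}(c)$. Only Theorem 5.3 needs $N>1$.

> **Algorithm 1: UW-VTR**
>
> **Input:** $K,H,B,\chi$. Set $\zeta=1+\log(NK^2H)$. For $c\in[N]$, set $G_c=0$, $g_c=0$ and $Z_c=0$.
>
> For $k=1,\dots,K$:
>
> 1. For each $c$, let $\beta_{k,c}$ be the least $\beta\in\{8\zeta2^j:j=0,1,\dots\}$ with $\beta^2\ge24\zeta Z_c$. Set
> $$\Sigma_{k,c}=\Big(\frac{\beta_{k,c}}{2B}\Big)^2I+G_c,\qquad\hat\theta_{k,c}=\Sigma_{k,c}^{-1}g_c .$$
> For $x\in\mathcal X_c$, put $\hat f_k(x)=\langle x,\hat\theta_{k,c}\rangle$, $u_k(x)=\|x\|_{\Sigma_{k,c}^{-1}}$ and $b_k(x)=\beta_{k,c}u_k(x)$.
> 2. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
> $$Q_{k,h}=\big[r+\mathbb P_0V_{k,h+1}+\hat f_k(\phi_{V_{k,h+1}})+b_k(\phi_{V_{k,h+1}})\big]_{[0,1]},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$
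> 3. Follow the greedy policy $\pi^k$. Record
> $$x_{k,h}=\phi_{V_{k,h+1}}(s_h^k,a_h^k),\qquad y_{k,h}=V_{k,h+1}(s_{h+1}^k)-[\mathbb P_0V_{k,h+1}](s_h^k,a_h^k),$$
> and put $u_{k,h}=u_k(x_{k,h})$ and $b_{k,h}=b_k(x_{k,h})$.
> 4. Let $T_k$ be the first $h$ with $\sum_{i\le h}b_{k,i}>1$, or $H+1$ if there is none. Set $\gamma_{k,h}=1$ for $h<T_k$ and $\gamma_{k,h}=0$ for $h>T_k$. If $T_k\le H$, choose $\gamma_{k,T_k}\in[0,1)$ so that $\sum_h\gamma_{k,h}b_{k,h}=1$.
> 5. For each $h$ with $x_{k,h}\ne0$, let $c=\chi(x_{k,h})$ and $\hat\eta_{k,h}=\min\{1,|y_{k,h}-\hat f_k(x_{k,h})|+b_{k,h}\}$. Update
> $$G_c\mathrel{+}=\frac{\gamma_{k,h}}{u_{k,h}}x_{k,h}x_{k,h}^\top,\qquad g_c\mathrel{+}=\frac{\gamma_{k,h}}{u_{k,h}}y_{k,h}x_{k,h},\qquad Z_c\mathrel{+}=\gamma_{k,h}^2\hat\eta_{k,h}^2 .$$

**Weights and regularizer.** The weight $1/u_{k,h}$ gives every feature unit length in the current geometry, so the confidence radius involves no dimension. The regularizer grows with the radius, which keeps the bonus of a feature $x$ below $2B\|x\|$. Step 4 limits how much one episode can change the geometry.

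**Computational complexity.** As in Zhou and Gu (2022), integration against a value function is treated as an oracle. Here the oracle returns $[\mathbb P_0V](s,a)$, the label of $\phi_V(s,a)$, and inner products between such features. Each $G_c$ is a sum of at most $KH$ rank-one terms. By the Woodbury identity, all predictions and bonuses follow from Gram matrices of that size. The numbers of arithmetic operations and oracle calls are therefore polynomial in $K$, $H$ and $|\mathcal A|$.

**Theorem 4.1.** Let $\iota=\log(1+KHB)$. Under Assumptions 3.1 and 3.2, UW-VTR satisfies, for every $m\ge1$,
$$\mathbb E[\mathrm{Regret}(K)]\le2700\,m\,\iota\sqrt{\zeta NK}+48\,KB\bar H\max_{c\in[N]}d_m(\mathcal X_c).$$

**Remark 4.2.** In dimension $d$, taking $N=1$ and $m=d$ recovers the known rate $\tilde O(d\sqrt K)$. The new content is the second term. Treating the distance to a subspace as generic misspecification would cost an extra factor $\sqrt m$ (Lattimore et al., 2020), and would give the wrong exponents in Theorem 5.4.

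### 4.1 Proof sketch

Two lemmas drive the proof. The first is an empirical Bernstein inequality in the style of Pinelis (1994), for a norm that shrinks over time.

**Lemma 4.3.** Let $\Sigma_1\preceq\Sigma_2\preceq\cdots$ be positive invertible operators. Suppose that $\Sigma_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable, with $\|v_t\|_{\Sigma_t^{-1}}\le1$. Let $\eta_t$ be $\mathcal F_t$-measurable, with $|\eta_t|\le1$ and $\mathbb E[\eta_t|\mathcal F_{t-1}]=0$. Fix $\mu\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\eta_iv_i\Big\|_{\Sigma_t^{-1}}\le\frac{1+\log(1/\delta)}{\mu}+\frac{3\mu}2\sum_{i\le t}\eta_i^2\|v_i\|^2_{\Sigma_i^{-1}} .$$

The second bounds the sum of the uncertainties, rather than of their squares, by distances to an arbitrary subspace.

**Lemma 4.4.** Consider finitely many nonzero vectors $x_{k,h}$, numbers $\gamma_{k,h}\ge0$ and positive invertible operators $\Sigma_k$. Put $u_{k,h}=\|x_{k,h}\|_{\Sigma_k^{-1}}$ and $A_k=\sum_h\gamma_{k,h}x_{k,h}x_{k,h}^\top/u_{k,h}$. Suppose that, for some $\lambda>0$ and all $k$,
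$$\Sigma_k\succeq\lambda I+\sum_{j<k}A_j,\qquad\sum_h\gamma_{k,h}u_{k,h}\le1 .$$
Then every subspace $U$ of dimension at most $m$ satisfies
$$\sum_{k,h}\gamma_{k,h}u_{k,h}\le4m\log\Big(1+\frac{\|\sum_kA_k\|}{\lambda}\Big)+\frac2{\sqrt\lambda}\sum_{k,h}\gamma_{k,h}\operatorname{dist}(x_{k,h},U).$$

Lemma 4.3 gives optimism, and the regret is then of the order of $\sum_{k,h}\gamma_{k,h}b_{k,h}$. The retained steps of an episode have total variance $O(1)$, so the $N$ radii sum to $\tilde O(\sqrt{NK})$.

Now multiply Lemma 4.4 by $\beta=2B\sqrt\lambda$. The first term becomes $\tilde O(m\sqrt{NK})$, and the second becomes $4B$ times a sum of distances. By (1), each distance is at most a width times $\min\{1,\sqrt{2\mathbb VV/p}\}$. These factors sum to $O(\bar H)$ in each episode.

## 5 The Price of the Horizon

Our first lower bounds hold for every feature set.

**Theorem 5.1.** Let $c_0=1/1280$. For every $\mathcal X$:

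(a) $\mathcal R_{\mathcal X}(K,H,B,0)\ge\frac12\mathcal R_{\mathcal X}^{\rm ban}(K,(H-2)B)$.

(b) $\mathcal R_{\mathcal X}(K,H,B,p)\ge c_0\min\{K,\sqrt{mK},KB\bar Hd_m(\mathcal X)\}$ for every $m\ge1$.

The mechanism is repetition. An episode can use the same uncertain transition about $H$ times. A small change in its probability then moves the value $H$ times as much if the transition is rare, and $\sqrt H$ times as much if it is not. Amplification by rare transitions is familiar from finite-dimensional lower bounds (Jaksch et al., 2010; Zhou, Gu and Szepesvári, 2021). Here it increases the number of directions that must be learned.

**Theorem 5.2 (When RL is horizon-free).** Fix $\mathcal X$, $B$ and $p$. The following are equivalent.

1. There are $C,c>0$ such that $d_m(\mathcal X)\le C\exp(-m^c)$ for all $m$.
2. There is $C$ such that $\mathcal R\le C\sqrt K\log^C(KH)$ for all $K$ and $H$.
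3. There is $C$ such that, for every $H$, some $K\le C\log^CH$ satisfies $\mathcal R<c_0K$.

Thus reaching even a fixed accuracy in polylogarithmically many episodes implies the full horizon-free guarantee. We next determine the rate for two families.

**Theorem 5.3 (Stationary kernels).** Let $\kappa(z,z')=\int e^{i\langle\xi,z-z'\rangle}\rho(\xi)\,d\xi$, where the probability density $\rho$ on $\mathbb R^D$ is a nonincreasing function of $\|\xi\|$. Put $\tau(\ell)=(\int_{\|\xi\|>\ell}\rho)^{1/2}$. For $\mathcal X=\mathcal X_\kappa$,
$$\mathcal R=\tilde\Theta\Big(\min\Big\{K,\ \min_{\ell=1,2,\dots}\big[\sqrt{\ell^DK}+KB\bar H\tau(\ell)\big]\Big\}\Big).$$
The hidden constants and powers of the logarithm depend only on $D$.

Call $\mathcal X\subseteq\ell_2$ *solid* if $x\in\mathcal X$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in\mathcal X$. Call it *quadratically convex* if $\{(x_j^2)_j:x\in\mathcal X\}$ is convex. Centered, axis-aligned ellipsoids and boxes have both properties.

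**Theorem 5.4 (Prescribed decay).** If $\mathcal X$ is solid and quadratically convex, then, with absolute hidden constants,
$$\mathcal R=\tilde\Theta\Big(\min\Big\{K,\ \min_{m\ge1}\big[m\sqrt K+KB\bar Hd_m(\mathcal X)\big]\Big\}\Big).$$

**Corollary 5.5.** In the settings of Theorems 5.3 and 5.4,
$$\mathcal R_{\mathcal X}(K,H,B,p)=\tilde\Theta\big(\mathcal R^{\rm ban}_{\mathcal X}(K,B\bar H)\big).$$

**Remark 5.6.** The Matérn-$\nu$ kernel has $\tau(\ell)\asymp\ell^{-\nu}$, which gives the rate in Table 1. Small average regret $\varepsilon$ therefore takes $\varepsilon^{-2}(B\bar H/\varepsilon)^{D/\nu}$ episodes, up to logarithms. This grows as $H^{D/\nu}$ for $p=0$ and as $H^{D/(2\nu)}$ for constant $p>0$. For the Gaussian kernel, $\tau(\ell)\le Ce^{-c\ell^2}$, and the regret is $\tilde O(\sqrt K)$.

**Remark 5.7.** Let $\mu_1\ge\mu_2\ge\cdots$ sum to one. Up to scaling, the box $\{x:|x_j|\le\sqrt{\mu_j}\}$ contains the features of every kernel with these Mercer eigenvalues and uniformly bounded eigenfunctions. Its widths satisfy $d_m^2=\sum_{j>m}\mu_j$: the first $m$ coordinates give the upper bound, and averaging over random vertices gives the lower bound.

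For $\mu_j\asymp j^{-2\alpha-1}$, this yields the last row of Table 1, which is sublinear in $K$ for every $\alpha>0$. By comparison, the tail becomes negligible only at dimension $(KHB)^{1/\alpha}$. Substituting this into $d\sqrt K$ gives larger exponents in both $K$ and $H$, and is vacuous for $\alpha\le2$.

## 6 Conclusion

For the two families studied here, a long horizon has the same statistical effect as a larger norm bound. The factor is $H$ in general and $\sqrt H$ without rare transitions. Linear mixture MDPs are horizon-free because, in finite dimension, the norm bound costs only a logarithm. For arbitrary feature sets we characterize when horizon-free learning is possible, but our rates differ by $\sqrt m$ versus $m$. Whether Corollary 5.5 holds for every feature set remains open.

## Appendix A. Proof of the Concentration Inequality (Lemma 4.3)

Let $S_t=\sum_{i\le t}\eta_iv_i$ and $\psi_t(x)=(1+\|x\|^2_{\Sigma_t^{-1}})^{1/2}$. Put
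$$q_t=\mu^2\eta_t^2\|v_t\|^2_{\Sigma_t^{-1}},\qquad Y_t=\frac{\mu^2\eta_t\langle S_{t-1},\Sigma_t^{-1}v_t\rangle}{\psi_t(\mu S_{t-1})}.$$
Then $\mathbb E[Y_t|\mathcal F_{t-1}]=0$, and Cauchy–Schwarz gives $Y_t^2\le q_t\le1/4$. By concavity of the square root and $\psi_t\ge1$,
$$\psi_t(\mu S_t)\le\psi_t(\mu S_{t-1})+Y_t+q_t/2 .$$

Define $M_t=\exp(\psi_t(\mu S_t)-1-\frac32\sum_{i\le t}q_i)$, with $M_0=1$. We have $\psi_t\le\psi_{t-1}$, and $e^{y-y^2}\le1+y$ for $y\ge-1/2$. Hence
$$M_t\le M_{t-1}e^{Y_t-Y_t^2}\le M_{t-1}(1+Y_t),$$
so $M_t$ is a nonnegative supermartingale. By Lemma D.1, with probability at least $1-\delta$ it stays below $1/\delta$. Take logarithms and use $\psi_t(\mu S_t)\ge\mu\|S_t\|_{\Sigma_t^{-1}}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.4

Call $(k,h)$ *large* if $u_{k,h}>2\operatorname{dist}(x_{k,h},U)/\sqrt\lambda$. The other pairs contribute at most the second term of the claim.

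Let $A_k'$ be the part of $A_k$ that comes from large pairs. Let $t_k\le1$ be the sum of $\gamma_{k,h}u_{k,h}$ over those pairs. Put $A'=\sum_kA'_k$ and $t=\sum_kt_k$.

The operator $\Sigma_k'=\lambda I+\sum_{j<k}A_j'$ satisfies $\Sigma'_k\preceq\Sigma_k$. Therefore
$$\operatorname{tr}(\Sigma_k'^{-1}A_k')\ge\operatorname{tr}(\Sigma_k^{-1}A_k')=t_k.$$
Take determinants on the finite-dimensional span of $U$ and the data. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
$$\log\det\Sigma'_{k+1}-\log\det\Sigma_k'\ge\log(1+t_k)\ge t_k/2 .$$

Let $\Pi$ be the projection onto $U^\perp$. Sum over $k$, apply Lemma D.2, and use $\log\det(I+A)\le\operatorname{tr}A$ on $U^\perp$. This gives
$$t/2\le\log\det(I+A'/\lambda)\le m\log(1+\|A'\|/\lambda)+\operatorname{tr}(\Pi A'\Pi)/\lambda .$$
By the definition of a large pair,
$$\frac{\operatorname{tr}(\Pi A'\Pi)}\lambda=\sum_{\text{large}}\frac{\gamma_{k,h}\operatorname{dist}(x_{k,h},U)^2}{\lambda u_{k,h}}\le\frac t4 .$$
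Thus $t\le4m\log(1+\|A'\|/\lambda)$. The claim follows because $A'\preceq\sum_kA_k$. ∎

### B.2 Proof of Theorem 4.1

Let $G_{k,c}$ and $Z_{k,c}$ be the values of $G_c$ and $Z_c$ at the start of episode $k$. The noise
$$\eta_{k,h}=y_{k,h}-\langle x_{k,h},\theta^*\rangle=V_{k,h+1}(s^k_{h+1})-[\mathbb PV_{k,h+1}](s_h^k,a_h^k)$$
is conditionally centered and bounded by $1$ in absolute value. The quantities $x_{k,h}$, $u_{k,h}$ and $\gamma_{k,h}$ are determined before $s_{h+1}^k$ is drawn.

Let $\mathcal G_k$ be the event that $\|\hat\theta_{j,c}-\theta^*\|_{\Sigma_{j,c}}\le\beta_{j,c}$ for all $c$ and all $j\le k$. It is determined before episode $k$, and $\mathcal G_1$ always holds. On $\mathcal G_k$, we have $|\hat f_k(x)-\langle x,\theta^*\rangle|\le b_k(x)$ for every $x\in\mathcal X$. Consequently,
$$|\eta_{k,h}|\le\hat\eta_{k,h}\le|\eta_{k,h}|+2b_{k,h}.\tag{2}$$

**Lemma B.1.** $\Pr(\mathcal G_K)\ge1-1/K$.

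*Proof.* Fix $c$. The operators $\Sigma_{k,c}$ are nondecreasing in $k$. Apply Lemma 4.3 along the steps $(k,h)$, with operator $\Sigma_{k,c}$. Take $v_{k,h}=\gamma_{k,h}x_{k,h}/u_{k,h}$ if $x_{k,h}$ is nonzero and has label $c$, and $v_{k,h}=0$ otherwise. In the first case, $\|v_{k,h}\|_{\Sigma_{k,c}^{-1}}=\gamma_{k,h}$.

Use $\delta=1/(NK^2H)$, and take a union bound over $c\in[N]$ and $\mu\in\{2^{-1},\dots,2^{-KH}\}$. All these inequalities hold with probability at least $1-1/K$. On this event we prove $\mathcal G_k$ by induction.

Suppose $\mathcal G_{k-1}$ holds, and write $\beta=\beta_{k,c}=8\zeta2^j$. Since $Z_{k,c}\le KH$ and $\zeta>2$, the minimality of $j$ gives $4^j\le KH$. So $\mu=4\zeta/\beta=2^{-j-1}$ is covered by the union bound. Let $S=\sum_{i<k}\sum_h\eta_{i,h}v_{i,h}$. By (2) and $\Sigma_{k,c}\succeq\Sigma_{k-1,c}$,
$$\|S\|_{\Sigma_{k,c}^{-1}}\le\frac\beta4+\frac{6\zeta Z_{k,c}}\beta\le\frac\beta2 .$$
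With $\lambda=(\beta/2B)^2$, we have $\hat\theta_{k,c}-\theta^*=\Sigma_{k,c}^{-1}(S-\lambda\theta^*)$. Its $\Sigma_{k,c}$-norm is at most $\beta/2+\sqrt\lambda B=\beta$. ∎

Let $\mathbb E_k$ denote expectation given the past and $s_1^k$. Let $\omega_{k,h}$ be the scale of $x_{k,h}$ in (1). Put
$$W_k=\sum_h\gamma_{k,h}b_{k,h}=\min\Big\{1,\sum_hb_{k,h}\Big\}.$$

**Lemma B.2.** On $\mathcal G_k$:

(a) $V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le3\,\mathbb E_kW_k$.

(b) $\mathbb E_k\sum_c(Z_{k+1,c}-Z_{k,c})\le24$.

(c) $\mathbb E_k\sum_h\gamma_{k,h}\omega_{k,h}\le4\bar H$.

*Proof.* We drop the index $k$. Before truncation, $Q_h$ lies between $r+\mathbb PV_{h+1}\ge0$ and that quantity plus twice the bonus. Since $Q_h^*\le1$, backward induction gives $V_h\ge V_h^*$. Along the trajectory,
$$V_h(s_h)\le r(s_h,a_h)+[\mathbb PV_{h+1}](s_h,a_h)+2b_h .\tag{3}$$

Subtract the Bellman equation of $\pi$ from (3), and telescope up to the stopping time $T$. The remaining difference of values is at most $1$, and it vanishes if $T=H+1$. Thus
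$$V_1(s_1)-V_1^\pi(s_1)\le\mathbb E\Big[2\sum_{h<T}b_h+\mathbf 1\{T\le H\}\Big]\le3\,\mathbb EW.$$
This proves (a).

Write $\sigma_h^2=[\mathbb VV_{h+1}](s_h,a_h)$. Telescoping the squared values and using (3) gives
$$\begin{aligned}\mathbb E\sum_{h<T}\sigma_h^2&=\mathbb E\big[V_T(s_T)^2-V_1(s_1)^2\big]+\mathbb E\sum_{h<T}\big(V_h(s_h)^2-[\mathbb PV_{h+1}](s_h,a_h)^2\big)\\&\le1+2\,\mathbb E\sum_{h<T}\big(r(s_h,a_h)+2b_h\big)\le7 .\end{aligned}$$
Step $T$ adds at most $1$, so $\mathbb E\sum_h\gamma_h^2\sigma_h^2\le8$.

By (2), the expectation in (b) is at most $2\cdot8+8\,\mathbb E\sum_h(\gamma_hb_h)^2\le24$.

The sum in (c) is at most $H$. If $p>0$, then (1) and Cauchy–Schwarz also bound its expectation by $\sqrt{H\cdot(2/p)\cdot8}=4\sqrt{H/p}$. ∎

*Proof of Theorem 4.1.* We may assume $\zeta N\le K$, since otherwise the bound exceeds $K$. Fix $\varepsilon>\max_cd_m(\mathcal X_c)$. Choose subspaces $U_c$ of dimension at most $m$ that approximate $\mathcal X_c$ within $\varepsilon$. Labels are invariant under scaling, so
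$$\operatorname{dist}(x_{k,h},U_{\chi(x_{k,h})})\le\omega_{k,h}\varepsilon .$$

Let $K_0$ be the last $k\le K$ for which $\mathcal G_k$ holds. Fix $c$, and split $[K_0]$ into maximal intervals on which $\beta_{k,c}$ is constant. Consider one interval, with radius $\beta$ and regularizer $\lambda=(\beta/2B)^2$.

For $k$ up to the end of this interval, put $\varrho_k=(\lambda+\|G_{k,c}\|)^{1/2}$. Then $\|\Sigma_{k,c}\|\le\varrho_k^2$, so $u_k(x)\ge\|x\|/\varrho_k$ on $\mathcal X_c$. Each sample therefore adds at most $\varrho_k$ to $\|G_{k,c}\|$. This gives $\varrho_{k+1}^2\le\varrho_k^2+H\varrho_k$, and hence $\varrho_{k+1}\le\varrho_k+H/2$. It follows that
$$1+\|G_{k+1,c}\|/\lambda\le(1+KHB/\beta)^2\le e^{2\iota}.$$

Lemma 4.4 applies to the nonzero samples with label $c$ in this interval, because $\beta\ge1$ and $W_k\le1$. Multiplying it by $\beta$ gives, for sums over these samples,
$$\sum\gamma_{k,h}b_{k,h}\le8m\iota\beta+4B\varepsilon\sum\gamma_{k,h}\omega_{k,h}.$$
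The radius at least doubles between intervals. Summing over intervals and labels,
$$\sum_{k\le K_0}W_k\le16m\iota\sum_c\beta_{K_0,c}+4B\varepsilon\sum_{k\le K_0}\sum_h\gamma_{k,h}\omega_{k,h}.\tag{4}$$

By minimality, $\beta_{K_0,c}\le8\zeta+\sqrt{96\zeta Z_{K_0,c}}$. Since $\{k\le K_0\}=\mathcal G_k$, Lemma B.2(b) gives $\mathbb E\sum_cZ_{K_0,c}\le24K$. By Cauchy–Schwarz,
$$\mathbb E\sum_c\beta_{K_0,c}\le8\zeta N+48\sqrt{\zeta NK}\le56\sqrt{\zeta NK}.$$

By Lemma B.1, episodes after $K_0$ contribute at most $1$ to the expected regret. Combining (4) with Lemma B.2(a) and (c),
$$\mathbb E[\mathrm{Regret}(K)]\le1+2688\,m\iota\sqrt{\zeta NK}+48KB\bar H\varepsilon .$$
Let $\varepsilon$ decrease to $\max_cd_m(\mathcal X_c)$. ∎

## Appendix C. Proofs for Section 5

Throughout this appendix, $\Lambda=B\bar H$ and $n=H-2$.

### C.1 Hard instances

Put
$$q=\max\{2p,1/(2n)\}\le1/2,\qquad\sigma=\sqrt{nq}\ge1/\sqrt2,\qquad\Gamma=\sqrt{n/q}.$$
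Since $n\ge H/3$, we have $\Gamma=\min\{\sqrt2\,n,\sqrt{n/(2p)}\}\ge\bar H/3$.

Given finitely many features $x_a\in\mathcal X$, define an MDP as follows.

- From a fixed initial state, action $a$ leads to $(a,0,0)$. Later actions have no effect.
- For $t<n$, state $(a,t,j)$ moves to $(a,t+1,j+1)$ with probability $q+\langle x_a,\theta\rangle$, and otherwise to $(a,t+1,j)$. These transitions have features $x_a$ and $-x_a$.
- State $(a,n,j)$ pays $R(j)=[\frac12+\frac{j-nq}{10\sigma}]_{[0,1]}$ and moves to an absorbing state.

All other rewards and features are zero. For $H=3$, this is a kernel contextual bandit. Write $\mu_\theta(a)=\Gamma\langle x_a,\theta\rangle$. Call $\theta$ *admissible* if $\|\theta\|\le B$ and $|\mu_\theta(a)|\le1/4$ for all $a$.

**Lemma C.1.** For admissible $\theta$, the MDP satisfies Assumptions 3.1 and 3.2. An episode with first action $a$ has regret at least $(\max_{a'}\mu_\theta(a')-\mu_\theta(a))/20$. The Kullback–Leibler (KL) divergence between its laws under admissible $\theta$ and $\theta'$ is at most $8(\mu_\theta(a)-\mu_{\theta'}(a))^2$.

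*Proof.* At most one reward is paid, which gives Assumption 3.1. Let $\epsilon=\langle x_a,\theta\rangle$. Then $|\epsilon|\le\frac14\sqrt{q/n}\le q/2$, so $q+\epsilon\in[q/2,3/4]\subseteq[p,1-p]$. If $V$ differs by $\omega$ between the two successors, then $\phi_V=\pm\omega x_a$ and $\mathbb VV\ge p(1-p)\omega^2$. This gives (1).

The value of action $a$ is $F(\epsilon)=\mathbb E\,R(\mathrm{Bin}(n,q+\epsilon))$. Its derivative is
$$F'(\epsilon)=n\,\mathbb E[R(J+1)-R(J)],\qquad J\sim\mathrm{Bin}(n-1,q+\epsilon).$$
For $|\epsilon|\le1/(4\Gamma)$, we have $|\mathbb EJ-nq|\le\sigma/4+1/2\le\sigma$ and $\operatorname{Var}J\le3\sigma^2/2$. By Chebyshev's inequality, $|J-nq|\le3\sigma$ with probability at least $1/2$. In that case, both $J$ and $J+1$ lie within $5\sigma$ of $nq$, where $R$ is linear. Since $R$ is nondecreasing, $F'(\epsilon)\ge n/(20\sigma)=\Gamma/20$. This gives the regret bound.

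Finally, the divergence between Bernoulli laws with means $y$ and $y'$ is at most $(y-y')^2/(y'(1-y'))$. Here $y'(1-y')\ge q/8$, and an episode consists of $n$ independent tosses. ∎

The next lemma applies the standard multi-armed and hypercube arguments (Lattimore and Szepesvári, 2020, Chapters 15 and 24) to these instances.

**Lemma C.2.** Let $\delta>0$.

(a) Suppose $\mathcal X$ contains $M\ge2$ points, each at distance at least $\delta$ from the span of the others. Then $\mathcal R\ge\frac1{640}\min\{K,\sqrt{MK},K\Lambda\delta\}$.

(b) Suppose $e_1,\dots,e_m$ are orthonormal, and $x_a=\delta m^{-1/2}\sum_ia_ie_i\in\mathcal X$ for all $a\in\{\pm1\}^m$. Then $\mathcal R\ge\frac1{320}\min\{K,m\sqrt K,K\Lambda\delta\}$.

*Proof.* (a) Call the points $x_1,\dots,x_M$. There are vectors $v_i$ with $\langle x_j,v_i\rangle=\mathbf 1\{i=j\}$ and $\|v_i\|\le1/\delta$. Let $\Delta=\frac18\min\{1,\sqrt{M/K},\Lambda\delta\}$. The parameters $\theta_0=0$ and $\theta_i=\Delta v_i/\Gamma$ are admissible.

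Let $N_i$ count the episodes with first action $i$. By Lemmas C.1 and D.3,
$$\mathbb E_{\theta_i}N_i\le\mathbb E_{\theta_0}N_i+2K\Delta\sqrt{\mathbb E_{\theta_0}N_i}.$$
The average of the right side over $i$ is at most $K/M+2K\Delta\sqrt{K/M}\le3K/4$. So under some $\theta_i$, the expected regret is at least $K\Delta/80$.

(b) Let $\Delta=\frac18\min\{1,m/\sqrt K,\Lambda\delta\}$. For $b\in\{\pm1\}^m$, the parameter
$$\theta_b=\frac{\Delta}{\Gamma\delta\sqrt m}\sum_ib_ie_i$$
is admissible, and $\mu_{\theta_b}(a)=\Delta\langle a,b\rangle/m$. If $b$ and $b'$ differ in one coordinate, the divergence between the laws of the whole interaction is at most $32K\Delta^2/m^2\le1/2$. Their total variation distance is then at most $1/2$.

Hence, for uniformly random $b$, each coordinate of each first action disagrees with $b$ with probability at least $1/4$. Each disagreement costs at least $\Delta/(10m)$. The average regret is at least $K\Delta/40$. ∎

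Applying (b) with $m=1$ and $\delta=1/2$ shows that, for every feature set,
$$\mathcal R\ge\sqrt K/640.\tag{5}$$

### C.2 Proof of Theorem 5.1

(a) Take a bandit with $\|\theta\|\le nB$. Replace each coin toss, of bias $y=q'+\langle x,\theta\rangle$, by a waiting state. This state moves to "heads" with probability $y/n$, moves to "tails" with probability $(1-y)/n$, and otherwise stays put. The result is a kernel mixture MDP with features $\pm x$ and parameter $\theta/n$.

The waiting time is independent of $\theta$ and of the outcome. With horizon $H$, the value of every action is its bandit value times $1-(1-1/n)^n\ge1/2$. A bandit learner can simulate any MDP learner by drawing the waiting times itself, and its regret is then at most twice the MDP regret. Any rule for choosing contexts carries over, because the environment can privately toss a coin that the episode did not reach.

(b) Suppose $d_m(\mathcal X)>0$. The supremum of the volumes of parallelepipeds spanned by $m+1$ points of $\mathcal X$ is positive and finite. Choose points that attain at least half of it.

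The volume equals the volume of any $m$ of these points times the distance of the remaining point from their span. That point can be replaced by any element of $\mathcal X$, so its distance is at least $d_m(\mathcal X)/2$. Apply Lemma C.2(a) with $M=m+1$. ∎

### C.3 Proof of Theorem 5.2

$1\Rightarrow2$. Apply Theorem 4.1 with $N=1$ and $m=\lceil\log^{1/c}(KH)\rceil$. Its second term is at most $48CB$.

$2\Rightarrow3$. Take $K=\lceil A\log^{2C}H\rceil$ with $A\ge1$. Then $\log(KH)\le(\log(2A)+2C+1)\log H$, so
$$\mathcal R/K\le C(\log(2A)+2C+1)^C/\sqrt A.$$
This is below $c_0$ for a large constant $A$.

$3\Rightarrow1$. For large $m$, put $H=\lfloor\exp((m/C)^{1/C})\rfloor$. Statement 3 supplies $K\le m$ with $\mathcal R<c_0K$. Theorem 5.1(b), applied with index $K$, forces $\Lambda d_K<1$. Therefore
$$d_m\le d_K\le H^{-1/2}\le\sqrt2\exp\big(-\tfrac12(m/C)^{1/C}\big).$$
This gives statement 1 with exponent $1/(2C)$ and a suitable constant. ∎

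### C.4 Proof of Theorem 5.3

Both directions use the identity, valid for real coefficients,
$$\Big\|\sum_jc_j\kappa_{z_j}\Big\|^2=\int\Big|\sum_jc_je^{i\langle\xi,z_j\rangle}\Big|^2\rho(\xi)\,d\xi .\tag{6}$$

**Upper bound.** It suffices to consider $\ell$ with $\ell^D\le K$. Partition $[0,1]^D$ into $N=\ell^D$ cubes of side $1/\ell$. For $t\neq0$, label $t\kappa_z$ by the cube containing $z$, and label $0$ arbitrarily. This is well defined because $|\kappa(z,z')|<1$ for $z\ne z'$.

Let $L=\lceil\log_2(KHB)\rceil$ and $m=L^D$. In a cube with center $z_0$, take the product grid $z_1,\dots,z_m$ with $L$ Chebyshev nodes per axis. Let $c_j(z)$ be the Lagrange coefficients of a point $z$ in the cube. They reproduce every polynomial of total degree below $L$. By Lemma D.4, $\sum_j|c_j(z)|\le m$.

The interpolation error
$$E(\xi)=e^{i\langle\xi,z\rangle}-\sum_jc_j(z)e^{i\langle\xi,z_j\rangle}$$
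therefore satisfies $|E(\xi)|\le1+m$ for all $\xi$.

If $\|\xi\|\le\ell$, then $|\langle\xi,z'-z_0\rangle|\le\sqrt D/2$ for all $z'$ in the cube. The Taylor polynomial of degree $L-1$ approximates $e^{i\langle\xi,z'-z_0\rangle}$ there within
$$(\sqrt D/2)^L/L!\le e^{\sqrt D}2^{-L}.$$
For such $\xi$, it follows that $|E(\xi)|\le(1+m)e^{\sqrt D}2^{-L}$. By (6),
$$d_m(\mathcal X_c)\le(1+m)\big(\tau(\ell)+e^{\sqrt D}2^{-L}\big).$$
Since $K\Lambda2^{-L}\le1$, Theorem 4.1 gives regret $\tilde O(\sqrt{\ell^DK}+K\Lambda\tau(\ell))$.

**Lower bound.** Take the grid $z_j=j/\ell$ for $j\in\{0,\dots,\ell\}^D$, and put $a=2\pi\ell$. The trigonometric sum in (6) has period $a$ in each coordinate. By periodization and Parseval's identity,
$$\Big\|\sum_jc_j\kappa_{z_j}\Big\|^2\ge\Big(\sum_jc_j^2\Big)\inf_\xi\ a^D\sum_{v\in\mathbb Z^D}\rho(\xi+av).$$

The cubes of side $a$ centered at the points $\xi+av$ tile $\mathbb R^D$. If $y$ lies in the cube of $\xi+av$ and $\|y\|\ge a\sqrt D/2$, then $\|\xi+av\|\le2\|y\|$. Monotonicity of $\rho$ gives
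$$a^D\sum_v\rho(\xi+av)\ge\int_{\|y\|\ge a\sqrt D/2}\rho(2y)\,dy=2^{-D}\tau(a\sqrt D)^2 .$$
Let $J=\lceil2\pi\sqrt D\rceil$. Each of the $(\ell+1)^D$ grid features is thus at distance at least $2^{-D/2}\tau(J\ell)$ from the span of the others.

Let $\ell_*$ be the least $\ell\ge1$ with $\sqrt{\ell^DK}\ge K\Lambda\tau(J\ell)$. Evaluating at $J\ell_*$ shows that the expression in the theorem is at most
$$(J^{D/2}+1)\min\{K,\sqrt{\ell_*^DK}\}.$$
If $\ell_*=1$, then (5) finishes the proof. Otherwise, $\ell=\ell_*-1\ge\ell_*/2$ satisfies $K\Lambda\tau(J\ell)>\sqrt{\ell^DK}$. Lemma C.2(a) then gives
$$\mathcal R\ge\frac{2^{-D}}{640}\min\{K,\sqrt{\ell_*^DK}\}.\qquad∎$$

### C.5 Proof of Theorem 5.4

The upper bound is Theorem 4.1 with $N=1$. For the lower bound we find a large cube inside $\mathcal X$, following the hardest-rectangle idea of Donoho et al. (1990).

Suppose $d_{2m}>0$. The set $\mathcal W=\{w\in[0,1]^{\mathbb N}:\sum_jw_j\le m\}$ is convex, and compact in the product topology. For $t=(x_j^2)_j$ with $x\in\mathcal X$, put
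$$F(w,t)=\sum_j(1-w_j)t_j.$$
This function is affine in each argument, and continuous in $w$ by dominated convergence. At most $2m$ coordinates of any $w\in\mathcal W$ exceed $1/2$, so $\sup_tF(w,t)\ge d_{2m}^2/2$. By Lemma D.5, some $x\in\mathcal X$ satisfies $\min_wF(w,(x_j^2)_j)\ge d_{2m}^2/4$.

List the nonzero squared coordinates of $x$ as $t_{(1)}\ge t_{(2)}\ge\cdots$, padding with zeros if necessary. Then $\sum_{j>m}t_{(j)}\ge d_{2m}^2/4$. For $i\in[m]$, group the coordinates of ranks $i,i+m,i+2m,\dots$. The mass of this group is at least
$$\frac1m\sum_{j\ge i}t_{(j)}\ge\frac{d_{2m}^2}{4m}.$$
Let $e_i$ be the restriction of $x$ to group $i$, normalized to unit length. By solidity, Lemma C.2(b) applies with $\delta=d_{2m}/2$. Hence
$$\mathcal R\ge\tfrac1{640}\min\{K,m\sqrt K,K\Lambda d_{2m}\}.\tag{7}$$

Let $m_*$ be the least $m\ge1$ with $m\sqrt K\ge K\Lambda d_{2m}$. Evaluating at $2m_*$ shows that the expression in the theorem is at most $\min\{K,3m_*\sqrt K\}$. If $m_*=1$, use (5). Otherwise, use (7) with $m=m_*-1\ge m_*/2$. ∎

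### C.6 Proof of Corollary 5.5

Kernel contextual bandits are kernel mixture MDPs with $H=\bar H=3$. For $H=3$, the instances of Section C.1 are such bandits. Theorems 5.3 and 5.4 therefore also describe $\mathcal R^{\rm ban}_{\mathcal X}(K,\Lambda)$, with $3\Lambda$ in place of $B\bar H$. Replacing $3\Lambda$ by $\Lambda$ changes either expression by a factor of at most $3$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Ville's inequality).** A nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$.

**Lemma D.2 (Fischer's inequality).** If a positive definite matrix is partitioned into $2\times2$ blocks, its determinant is at most the product of the determinants of the two diagonal blocks.

**Lemma D.3 (Lattimore and Szepesvári, 2020, Chapters 14 and 15).** For a fixed learner and two bandit environments, the KL divergence between the laws of the interaction is $\sum_a\mathbb E[N_a]\,\mathrm{KL}_a$. Here $N_a$ counts the plays of $a$, the expectation is under the first environment, and $\mathrm{KL}_a$ is the divergence between the observations from one play of $a$. Moreover, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

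**Lemma D.4 (Rivlin, 1990, Chapter 1).** The Lagrange basis polynomials for the $L$ Chebyshev nodes of an interval satisfy $\sum_j|c_j(z)|\le1+\frac2\pi\log L\le L$ on that interval.

**Lemma D.5 (Fan, 1953).** Let $\mathcal W$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal T$ be convex. If $F:\mathcal W\times\mathcal T\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_w\sup_tF=\sup_t\min_wF$.
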